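\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\bs}{\mathbf{s}}
\newcommand{\sa}{\mathbf{s}^{(\mathsf{a})}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\Co}{C_{\mathsf{o}}}
\newcommand{\Cp}{C_{\mathsf{p}}}
\newcommand{\pa}{p_{\mathsf{a}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}

\begin{document}

\title{A Short Proof of the Adjacent-State Theorem\\
for Task Offloading with Firm Deadlines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An edge server with intermittent access to a remote server must decide how many
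tasks to offload before they expire. Doan et al.\ studied this decision in a
finite-horizon model with independent time slots and identical costs for all
tasks, where the most imminent tasks are handled first. Their main theorem states
that deleting the most imminent task lowers the optimal number of offloaded tasks
by one, unless that number is already zero. We give a short, self-contained proof.
In cumulative coordinates with one extra counter, a whole time slot is described
by a single maximum. Halving and rounding commute with this maximum, and convexity
of the cost follows from one induction with no case analysis. The theorem is
obtained with ties always resolved toward the smallest decision or always toward
the largest, and also as a statement about all optimal decisions. The same proof
covers bounded batches of arrivals and of local services.
\end{abstract}

\begin{IEEEkeywords}
Task offloading, firm deadlines, dynamic programming, discrete midpoint convexity.
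\end{IEEEkeywords}

\section{Introduction}

In mobile edge computing, a base station executes tasks for nearby users and pays
a remote server to take over some of them when its own processor falls behind.
If tasks have firm deadlines and the remote server is reachable only at random
times, the base station must weigh the price of offloading now against the risk of
expiration later.

Doan, Araujo, Kranakis, Lambadaris, Viniotis, and Shin \cite{Doan25} formulate this
trade-off as a finite-horizon dynamic program (DP), in which all tasks carry the
same costs and are handled in the order of their deadlines. Their main theorem
\cite[Theorem~1]{Doan25} compares a state $\sa$ with the state $\bs$ that remains
when its most imminent task is deleted. It says that the optimal numbers of
offloaded tasks satisfy
\begin{equation}\label{eq:main}
L^*(\bs)=\max\bigl(L^*(\sa)-1,\,0\bigr).
\end{equation}
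The case $L^*(\sa)\ge1$ is immediate from the definitions. The difficulty lies in
the case $L^*(\sa)=0$, where one must rule out a second local minimum of the cost
as a function of the decision. This article gives a short proof of the theorem,
including the convexity on which it rests.

\subsection{Related Works}

\subsubsection{The Existing Proof}
The theorem first appeared in \cite{Doan22}, and we know of no treatment of it
other than \cite{Doan22,Doan25}. In \cite{Doan25}, it is derived in Appendices~D
and~E from a convexity lemma, whose proof fills Appendix~C. That proof enlarges the
problem so that offloading may start at an arbitrary deadline. It then separates
five cases, according to this deadline, the deadline of the new task, and the
number of offloaded tasks. Two families of successor states are tracked in each
case, and the resulting convex pieces are joined.

As we read it, two steps of that argument also need further justification. The
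inductive step identifies the optimal cost with the cost when offloading is
unavailable in the first slot, so the minimization in the DP is not treated. In
addition, convexity at a junction $\beta$ is tested at $\beta,\beta+1,\beta+2$, but
not at $\beta-1,\beta,\beta+1$. The proof below treats the minimization explicitly
and has no junctions.

\subsubsection{Discrete Convexity in Stochastic Control}
Our method belongs to an established line of work. The inequality
$g(\lfloor(\bx+\by)/2\rfloor)+g(\lceil(\bx+\by)/2\rceil)\le g(\bx)+g(\by)$ is called
discrete midpoint convexity. It goes back to Favati and Tardella \cite{FT90}, and it
characterizes $L^\natural$-convex functions \cite{FM00,MMTT}. Hajek \cite{Hajek85}
introduced the related notion of multimodularity for the control of queues, and
Zipkin \cite{Zipkin08} propagated $L^\natural$-convexity through an inventory DP
written in partial sums of the state.

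The works closest to ours in method are those of Chen, Pang, and Pan \cite{CPP14}
and of Li and Yu \cite{LY14}. They apply these notions to perishable goods, whose
disposal or clearance plays the role of offloading. In \cite{CPP14} the product has
a fixed lifetime, whereas here a new task may enter anywhere in the deadline order.
Cumulative counts are also a familiar description of earliest-deadline-first queues
\cite{ABKR}, and our state recursion is of Lindley's type \cite{Lindley52}. We
borrow these ideas, but no result of the cited works is used in the proofs.

\subsection{Motivation, Novelty, and Main Contributions}

The cases in \cite{Doan25} arise from locating the most imminent task after each
event. We choose coordinates in which this task never has to be located. The
contributions are the following.
\begin{itemize}
\item Lemma~\ref{lem:slot} expresses offloading, expiration, arrival, and local
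processing by one formula, valid also for an empty buffer. The expiration penalty
becomes the increment of a counter, up to terms that are affine in the decision.
\item Lemma~\ref{lem:convex} combines monotonicity and midpoint convexity in one
inequality, which passes through this formula by rounding. Its proof is the only
induction on the horizon that we need.
\item Theorem~\ref{thm:adjacent}, the main theorem of \cite{Doan25}, follows in a
few lines, with ties between optimal decisions accounted for. So do its two
companion results, \cite[Proposition~2 and Theorem~2]{Doan25}. All three remain
true for bounded batches of arrivals and services.
\end{itemize}
The reduction to lean states \cite[Proposition~1]{Doan25} is a separate result,
which we neither use nor reprove.

\subsection{Organization and Notation}

Section~\ref{sec:model} recalls the model. Section~\ref{sec:dp} states the DP
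equation and rewrites it in the new coordinates. Section~\ref{sec:prop} presents
the structural results, and Section~\ref{sec:concl} concludes. The proofs are
collected in the Appendix, where Appendices~A--C prove the main theorem.

We write $\mathbb{N}=\{0,1,2,\ldots\}$ and $k^+=\max(k,0)$. Inequalities between
vectors, and rounding of vectors, are componentwise.

\section{System Model}\label{sec:model}

\subsection{System Components}

We work with the model of \cite{Doan25}. A state is a vector
$\bs=(n_1,\ldots,n_N)\in\mathbb{N}^N$, where $n_i$ counts the buffered tasks with
deadline $i$. We put $|\bs|=n_1+\cdots+n_N$. A task is \emph{most imminent} if no
buffered task has a smaller deadline. Each time slot consists of four events, in
this order.
\begin{enumerate}
\item \textbf{Offloading:} With probability $\pa$, an autonomous mobile agent (AMA)
links the base station to the remote server. The controller may then offload the
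$L$ most imminent tasks, for an $L$ of its choice, paying $\Co>0$ for each. Without
the AMA, $L=0$.
\item \textbf{Deadline shifting:} Each remaining task with deadline $1$ expires at
cost $\Cp>\Co$. All other deadlines decrease by one.
\item \textbf{Task arrival:} A random vector $\mathbf{a}=(a_1,\ldots,a_N)$ is added
to the state. It is the $k$th unit vector with probability $p_k$, for
$1\le k\le N$, and zero with the remaining probability $p_0$.
\item \textbf{Local processing:} The $\sigma$ most imminent tasks, or all tasks if
there are fewer, are removed at no cost. Here $\sigma\in\{0,1\}$ is random, with
$\E[\sigma]=\mu$.
\end{enumerate}
The random events are independent of each other and across slots.

\subsection{Offloading Decision}

Let $\bar{\bs}_L$ be the state left when the $L$ most imminent tasks are deleted
from $\bs$. In \cite{Doan25} the decision is restricted to $L\le|\bs|$. We allow
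every $L\in\mathbb{N}$, with the convention that a decision $L>|\bs|$ empties the
buffer and costs $\Co L$. Such a decision has the same effect as $L=|\bs|$ and is
strictly more expensive. The convention therefore changes neither the optimal cost
nor the optimal decisions.

\section{Dynamic Programming Formulation}\label{sec:dp}

\subsection{Dynamic Programming Equation}

Let $\bs'_L$ be the random state reached from $\bs$ after one slot in which the
decision $L$ is applied. The minimum expected total cost $J_T$ over $T$ slots is
given by $J_0=0$ and, for $T\ge1$,
\begin{align}
F_T(\bs,L)&=\Co L+\Cp(n_1-L)^+ +\E\bigl[J_{T-1}(\bs'_L)\bigr],\label{eq:F}\\
J_T(\bs)&=\pa\min_{L\in\mathbb{N}}F_T(\bs,L)+(1-\pa)F_T(\bs,0).\label{eq:J}
\end{align}
These are Eqs.~(15)--(17) of \cite{Doan25}, and $F_T$ is the function called $F$
there.\footnote{The second sum in Eq.~(14) of \cite{Doan25} is printed with the
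state after local processing. We read it with the state without local processing,
as the model and Eq.~(13) there require.}
A decision is \emph{optimal} for $\bs$ and the horizon $T$ if it minimizes
$F_T(\bs,\cdot)$.

There may be several optimal decisions. We write $L^*(\bs)$ for the one selected by
either of two \emph{tie-breaking rules}: take the smallest optimal decision at
every state, or take the largest at every state.

\subsection{Representation Vectors of System States}

\begin{definition}\label{def:rep}
Let $\X$ be the set of vectors $\bx=(x_0;x_1,\ldots,x_N)\in\mathbb{Z}^{N+1}$ with
$x_1\le\cdots\le x_N$; no condition is placed on $x_0$. A vector $\bx\in\X$
\emph{represents} the state $\bs$ if
\begin{equation}\label{eq:rep}
n_1+\cdots+n_i=(x_i-x_0)^+,\qquad i=1,\ldots,N.
\end{equation}
\end{definition}

Each $\bx\in\X$ represents exactly one state. Each state is represented by its
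partial sums together with $x_0=0$. One may picture the tasks as holding tickets
$x_0+1,x_0+2,\ldots$ in the order of their deadlines, so that deleting the $L$ most
imminent tasks just advances the counter $x_0$ by $L$.

Put $w_0=\sigma$ and $w_i=a_1+\cdots+a_i$ for $1\le i\le N$. With the convention
$x_{N+1}=x_N$, used for every vector in $\X$, define the random vector
$\Phi(\bx,L)$ by
\begin{equation}\label{eq:Phi}
\Phi_i(\bx,L)=\max(x_{i+1},\,x_0+L)+w_i,\qquad i=0,1,\ldots,N.
\end{equation}
It lies in $\X$ because $w_1\le\cdots\le w_N$.

\begin{lemma}\label{lem:slot}
\textit{If $\bx$ represents $\bs$ and $L\in\mathbb{N}$, then $\Phi(\bx,L)$
represents $\bs'_L$, and the number of tasks that expire in the slot is}
\begin{equation}\label{eq:expire}
(n_1-L)^+=\Phi_0(\bx,L)-x_0-L-\sigma .
\end{equation}
\end{lemma}
\textit{Proof}: Given in Appendix~A.

\begin{example}
The vector $\bx=(0;2,3,3,5)$ represents $\bs=(2,1,0,2)$. Suppose that $L=1$, a task
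with deadline $2$ arrives, and $\sigma=1$. Then $\Phi(\bx,1)=(3;3,4,6,6)$, which
represents $(0,1,2,0)$. The counter has advanced by three, for one offloaded task,
one expired task, and one local service. $\square$
\end{example}

For $\bx$ representing $\bs$, we add $\Cp x_0$ to both costs:
\[
V_T(\bx)=J_T(\bs)+\Cp x_0,\qquad Q_T(\bx,L)=F_T(\bs,L)+\Cp x_0 .
\]
Then $V_0(\bx)=\Cp x_0$, and substituting Eq.~\eqref{eq:expire} turns
Eqs.~\eqref{eq:F} and \eqref{eq:J} into
\begin{align}
Q_T(\bx,L)&=(\Co-\Cp)L-\Cp\mu+\E\bigl[V_{T-1}(\Phi(\bx,L))\bigr],\label{eq:Q}\\
V_T(\bx)&=\pa\min_{L\in\mathbb{N}}Q_T(\bx,L)+(1-\pa)Q_T(\bx,0).\label{eq:V}
\end{align}
The cost of a slot is now affine in $L$ and does not depend on the state.

\section{Properties of the Cost Function and the Optimal Policy}\label{sec:prop}

\subsection{Convexity of the Cost}

\begin{lemma}\label{lem:convex}
\textit{For every $T\ge0$ and all $\bx,\by,\bz\in\X$ with $\bz\le\bx+\by$,}
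\begin{equation}\label{eq:mid}
V_T\bigl(\lfloor\bz/2\rfloor\bigr)+V_T\bigl(\lceil\bz/2\rceil\bigr)
\le V_T(\bx)+V_T(\by).
\end{equation}
\textit{Moreover, for every $T\ge1$, every state $\bs$, and every
$L\in\mathbb{N}$,}
\begin{equation}\label{eq:convex}
2F_T(\bs,L+1)\le F_T(\bs,L)+F_T(\bs,L+2).
\end{equation}
\end{lemma}
\textit{Proof}: Given in Appendix~B.

When $\bx$ and $\by$ are the partial sums of two states and $\bz=\bx+\by$,
Ineq.~\eqref{eq:mid} has a simple meaning. If two buffers are pooled and their
tasks are dealt out alternately in the order of their deadlines, the total cost
does not increase. Allowing $\bz\le\bx+\by$ is what lets the induction close,
because a maximum of sums is at most, but need not equal, the sum of the maxima.

\subsection{Adjacent States}

The next definition is equivalent to \cite[Definition~4]{Doan25}.

\begin{definition}
A nonzero state $\sa$ is \emph{adjacent} to $\bs$ if deleting a most imminent task
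from $\sa$ leaves $\bs$.
\end{definition}

\begin{theorem}\label{thm:adjacent}
\textit{Fix a horizon $T\ge1$, and let $\sa$ be adjacent to $\bs$.}
\begin{enumerate}
\item \textit{If $L\ge1$ is optimal for $\sa$, then $L-1$ is optimal for $\bs$.}
\item \textit{If $0$ is optimal for $\sa$, then $0$ is optimal for $\bs$.}
\item \textit{If $L\ge1$ is optimal for $\bs$, then $L+1$ is optimal for $\sa$.}
\end{enumerate}
\textit{Furthermore, $L^*(\bs)=\bigl(L^*(\sa)-1\bigr)^+$ under either tie-breaking
rule.}
\end{theorem}
\textit{Proof}: Given in Appendix~C.

\subsection{Offloading and Non-Offloading Conditions}

Following \cite{Doan25}, we call $\bs$ a \emph{non-offloading state} if
$L^*(\bs)=0$. The next two statements are Proposition~2 and Theorem~2 of
\cite{Doan25}. The strict inequality in the first corresponds to resolving ties
toward the largest decision.

\begin{proposition}\label{prop:cond}
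\textit{Fix $T\ge1$, let $L^*$ be the largest optimal decision, and let $\sa$ be
adjacent to $\bs$. Then $\sa$ is a non-offloading state exactly when
$J_T(\sa)-J_T(\bs)<\Co$.}
\end{proposition}
\textit{Proof}: Given in Appendix~D.

\begin{theorem}\label{thm:smallest}
\textit{Fix $T\ge1$ and either tie-breaking rule. For every state $\bs$, the least
$L$ for which $\bar{\bs}_L$ is a non-offloading state equals $L^*(\bs)$.}
\end{theorem}
\textit{Proof}: Given in Appendix~E.

\begin{remark}[Batches of Arrivals and Services]
No proof uses that at most one task arrives, or that at most one is processed, in a
slot. All of the results hold, with the same proofs, when $(\mathbf{a},\sigma)$ is
any bounded random element of $\mathbb{N}^N\times\mathbb{N}$, drawn independently
in each slot and independently of the AMA, with $\mu=\E[\sigma]$. Multiple arrivals
per slot are listed as future work in \cite{Doan25}.
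\end{remark}

\section{Conclusion and Future Research}\label{sec:concl}

The adjacent-state theorem of \cite{Doan25} follows from two observations. A time
slot is the single maximum in Eq.~\eqref{eq:Phi}, and halving with rounding
commutes with that maximum. The argument relies on a common expiration penalty,
which allows one counter to record the cost of all expirations. Whether a similar
structure holds for task-dependent penalties is a question that we have not
addressed.

\section*{Appendix A\\ Proof of Lemma \ref{lem:slot}}

Deleting the $k$ most imminent tasks, or all tasks if there are fewer, replaces
each partial sum $c$ of the state by $(c-k)^+$. Put $m_i=\max(x_i,x_0+L)$ for
$1\le i\le N+1$. By Eq.~\eqref{eq:rep}, the number of tasks with deadline at most
$i$ after offloading is
\[
(x_i-x_0-L)^+=m_i-x_0-L,\qquad i=1,\ldots,N+1 .
\]
Hence $m_1-x_0-L$ tasks expire. This is Eq.~\eqref{eq:expire}, since
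$\Phi_0(\bx,L)=m_1+\sigma$.

For $1\le i\le N$, the number of tasks with deadline at most $i$ is $m_{i+1}-m_1$
after shifting and $m_{i+1}-m_1+w_i$ after the arrival. After local processing
it is
\[
(m_{i+1}+w_i-m_1-\sigma)^+=\bigl(\Phi_i(\bx,L)-\Phi_0(\bx,L)\bigr)^+ .
\]
Thus $\Phi(\bx,L)$ represents $\bs'_L$. \hfill$\blacksquare$

\section*{Appendix B\\ Proof of Lemma \ref{lem:convex}}

Put $\bu=\lfloor\bz/2\rfloor$ and $\bv=\lceil\bz/2\rceil$. Then $\bu,\bv\in\X$ and
$\bu+\bv=\bz$. We prove Ineq.~\eqref{eq:mid} by induction on $T$.

\textbf{Initial step:} For $T=0$ the claim reads $\Cp z_0\le\Cp(x_0+y_0)$, which
holds because $\bz\le\bx+\by$.

\textbf{Inductive step:} Let $T\ge1$, and assume Ineq.~\eqref{eq:mid} for $T-1$.
Given decisions $L,M\in\mathbb{N}$ at $\bx,\by$, define decisions $L',M'$ at
$\bu,\bv$ by
\[
u_0+L'=\Bigl\lfloor\frac{z_0+L+M}{2}\Bigr\rfloor,\qquad
v_0+M'=\Bigl\lceil\frac{z_0+L+M}{2}\Bigr\rceil .
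\]
They satisfy $L',M'\in\mathbb{N}$ and $L'+M'=L+M$. Fix an outcome of
$(\mathbf{a},\sigma)$, and define $\bz'\in\X$ by
\[
z'_i=\max(z_{i+1},\,z_0+L+M)+2w_i,\qquad i=0,1,\ldots,N .
\]
The maps $k\mapsto\lfloor k/2\rfloor$ and $k\mapsto\lceil k/2\rceil$ are
nondecreasing, so they commute with the maximum. Therefore
\[
\lfloor\bz'/2\rfloor=\Phi(\bu,L'),\qquad \lceil\bz'/2\rceil=\Phi(\bv,M').
\]
Since $z_{i+1}\le x_{i+1}+y_{i+1}$ and $z_0+L+M\le(x_0+L)+(y_0+M)$, we also have
\[
\bz'\le\Phi(\bx,L)+\Phi(\by,M).
\]
The induction hypothesis now gives
\[
V_{T-1}(\Phi(\bu,L'))+V_{T-1}(\Phi(\bv,M'))
\le V_{T-1}(\Phi(\bx,L))+V_{T-1}(\Phi(\by,M)).
\]
The decisions $L',M'$ do not depend on the outcome. Taking expectations, and using
Eq.~\eqref{eq:Q} together with $L'+M'=L+M$, we obtain
\begin{equation}\label{eq:Qmid}
Q_T(\bu,L')+Q_T(\bv,M')\le Q_T(\bx,L)+Q_T(\by,M).
\end{equation}

Choose $L,M$ first as minimizers at $\bx,\by$, and then as $L=M=0$, which forces
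$L'=M'=0$. This yields
\begin{align*}
\min Q_T(\bu,\cdot)+\min Q_T(\bv,\cdot)&\le\min Q_T(\bx,\cdot)+\min Q_T(\by,\cdot),\\
Q_T(\bu,0)+Q_T(\bv,0)&\le Q_T(\bx,0)+Q_T(\by,0).
\end{align*}
By Eq.~\eqref{eq:V}, adding these with weights $\pa$ and $1-\pa$ gives
Ineq.~\eqref{eq:mid} for $T$. The induction is complete, so Ineq.~\eqref{eq:Qmid}
holds for every $T\ge1$.

Finally, let $\bx$ represent $\bs$, and take $\by=\bx$, $\bz=2\bx$, and $M=L+2$ in
Ineq.~\eqref{eq:Qmid}. Then $\bu=\bv=\bx$ and $L'=M'=L+1$. Subtracting $2\Cp x_0$
from both sides gives Ineq.~\eqref{eq:convex}. \hfill$\blacksquare$

\section*{Appendix C\\ Proof of Theorem \ref{thm:adjacent}}

Put $f(L)=F_T(\sa,L)$. Offloading $L+1$ tasks from $\sa$ leaves the same buffer as
offloading $L$ tasks from $\bs$, so
\begin{equation}\label{eq:shift}
f(L+1)=\Co+F_T(\bs,L),\qquad L\in\mathbb{N}.
\end{equation}
By Lemma~\ref{lem:convex}, $f$ is convex, and $f(L)\ge\Co L\to\infty$. Its
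minimizers, which are the optimal decisions for $\sa$, thus form an interval
$\{\alpha,\ldots,\beta\}$, and $f$ is strictly increasing from $\beta$ onward.
Hence the minimizers of $f$ over $L\ge1$ are
$\max(\alpha,1),\ldots,\max(\beta,1)$. By Eq.~\eqref{eq:shift}, the optimal
decisions for $\bs$ are exactly
\[
(\alpha-1)^+,\ \ldots,\ (\beta-1)^+ .
\]
So $L\ge1$ is optimal for $\bs$ if and only if $\alpha\le L+1\le\beta$, and $0$ is
optimal for $\bs$ if and only if $\alpha\le1$. This proves statements 1)--3).
Comparing the left endpoints of the two intervals, or the right endpoints, proves
the formula for $L^*$. \hfill$\blacksquare$

\section*{Appendix D\\ Proof of Proposition \ref{prop:cond}}

Keep the notation of Appendix~C, so that $L^*(\sa)=\beta$. By Eqs.~\eqref{eq:J}
and \eqref{eq:shift},
\[
J_T(\sa)-J_T(\bs)-\Co
=\pa\Bigl(\min_{L\ge0}f(L)-\min_{L\ge1}f(L)\Bigr)+(1-\pa)\bigl(f(0)-f(1)\bigr).
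\]
If $\beta=0$, then $f$ is strictly increasing, and the right-hand side equals
$f(0)-f(1)<0$. If $\beta\ge1$, the two minima agree and $f(0)\ge f(1)$ by
convexity, so the right-hand side is nonnegative. \hfill$\blacksquare$

\section*{Appendix E\\ Proof of Theorem \ref{thm:smallest}}

For $0\le L<|\bs|$, the state $\bar{\bs}_L$ is adjacent to $\bar{\bs}_{L+1}$.
Repeated use of Theorem~\ref{thm:adjacent} gives
$L^*(\bar{\bs}_L)=(L^*(\bs)-L)^+$ for $0\le L\le|\bs|$. Since $L^*(\bs)\le|\bs|$,
this quantity first vanishes at $L=L^*(\bs)$. \hfill$\blacksquare$

\end{document}
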